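# Estimating the Error Density in Sparse Regression with Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least absolute deviation (LAD) regression depends on one number besides its coefficients: the value $f(0)$ of the error density at zero. This number sets the standard errors and the step size of Newton-type solvers, and it is usually estimated by smoothing residuals. We ask how accurately any method can estimate it when the coefficients are high-dimensional and unknown. For Gaussian covariates, we determine the non-private minimax rate up to constants, for every Hölder smoothness $\alpha>0$ and for both sparse and dense coefficients. The rate changes form at $\alpha=1/2$, at $\alpha=2$ and at sparsity $\sqrt p$. Under differential privacy our bounds also match, apart from a logarithmic gap in one range of very small privacy budgets. The privacy cost of estimating the coefficients does not have to be paid. In particular, $f(0)$ can be estimated at the oracle rate in regimes where no $\epsilon$-private estimator of the coefficients is consistent.

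## 1 Introduction

LAD regression is a standard tool for data with heavy-tailed errors, and its behavior is governed by the error density $f$ at zero. The classical asymptotic covariance is proportional to $f(0)^{-2}$ [3]. The pseudo-response method, which turns the LAD problem into a sequence of least squares problems, divides by $f(0)$ in every round [2]. For this reason the private FRAPPE algorithm of Liu, Mao, Zhang and Zhang [1] spends a third of its privacy budget on kernel estimates of $f(0)$, computed from the residuals of its private iterates.

Two obstacles limit such estimates. First, residuals are a blurred copy of the errors, and the width of the blur is the error of the fitted coefficients. Second, private coefficients are less accurate than non-private ones, so privacy widens the blur. It is not clear whether these obstacles belong to the problem or only to the method. We therefore ask: *How accurately can $f(0)$ be estimated in sparse regression, and must a private estimator pay for the privacy of coefficients that it never releases?*

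Let $N$ be the sample size, $p$ the dimension, $s$ the sparsity, $\alpha$ the smoothness of $f$ and $\epsilon$ the privacy budget. The answer involves three scales:

$$h_0=\max\{N^{-\frac1{2\alpha+1}},(N\epsilon)^{-\frac1{\alpha+1}}\},\qquad r=\sqrt{\frac{s\log(ep/s)}N},\qquad h_1=h_0+\frac{r}{\sqrt{\log(e+r/h_0)}}. \tag{1}$$

Here $h_0^\alpha$ is the rate of an oracle that knows the coefficients, and $r$ is the *non-private* rate for estimating them. Our contributions are as follows.

- **The blur cannot be removed.** For $\alpha\ge1/2$, every estimator has worst-case error at least of order $h_1^\alpha$. For Lipschitz densities, the class assumed in [1], the oracle rate is attainable if and only if $s\log(ep/s)\lesssim N^{1/3}+1/\epsilon$.

- **The coefficients need not be privatized.** For $\alpha\ge1/2$ we construct an $\epsilon$-private estimator whose error is always $O(h_0^\alpha+r^{\alpha\wedge2})$. The term $s\log(ep/s)/(N\epsilon)$, which is unavoidable for the coefficients, is absent. The minimax rate is $h_0^\alpha+r^{\alpha\wedge 2}$ when $s$ is polynomially smaller than $\sqrt p$, and $h_1^\alpha$ when $s=p$. Theorems 2 and 3 also describe the transition between these cases.

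- **Rough densities behave differently.** For $\alpha<1/2$ the minimax rate is $h_0^\alpha+\{s\log(pN)/N\}^{\alpha/(2\alpha+1)}$. The second term is polynomially smaller than the plug-in bias $r^\alpha$. Without privacy, even one unknown coefficient costs a logarithmic factor.

Section 2 reviews earlier work, Section 3 presents the problem and the estimators, Section 4 states the results, and Section 5 concludes. All proofs are in the supplementary material at the end.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $\|w\|_a$ for the $L^a$ norm of a function, and $\|X\|_{L^\nu}$ for the moment norm of a random variable. The $N(0,v)$ density is $\varphi_v$. The map $\mathrm{soft}(z,\lambda)=\mathrm{sign}(z)(|z|-\lambda)_+$ acts coordinatewise. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the parameters $\alpha,L,\gamma$ introduced below.

## 2 Preliminaries and Related Works

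### 2.1 Error Density Estimation

In low dimensions, residuals can often replace the errors at no cost. Efromovich [4] proves a sharp result of this kind. When the dimension grows, Portnoy [5] and Mammen [6] show that the empirical distribution of the residuals is biased. These results concern particular estimators and do not exclude better ones. El Karoui and Purdom [7] propose deconvolving a Gaussian from prediction errors in order to repair the residual bootstrap. We use their idea, with a deconvolution kernel as in [8].

The benchmark for our problem is the split-sample plug-in estimator. Suppose the covariates are centered and an independent pilot $b$ has prediction error $\sigma$. The residual density at zero is then $\mathbb E f(x^\top(b-\beta^*))$, and Taylor's formula gives the error bound $h_0^\alpha+\sigma^{\alpha\wedge2}$. We know of no better upper bound, and of no dimension-dependent minimax lower bound for $f(0)$.

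The closest minimax theory concerns signal detection, signal strength and quadratic functionals [9, 10, 11]. One term of our rate is a detection radius, and its analysis follows those works. The term $h_1^\alpha$ and the rate for $\alpha<1/2$ need different arguments.

### 2.2 Differentially Private Estimation

**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if $\mathbb P(\mathcal M(\mathcal D)\in A)\le e^\epsilon\,\mathbb P(\mathcal M(\mathcal D')\in A)+\delta$ for all events $A$ and all datasets $\mathcal D,\mathcal D'$ that differ in one record. It is $\epsilon$-DP if this holds with $\delta=0$.

The rate $h_0^\alpha$ is familiar from private density estimation with direct observations [12, 13]. For sparse regression, an $\epsilon$-DP pilot has worst-case error $\sigma\gtrsim r+\min\{1,r^2/\epsilon\}$ [14]. Narayanan [15] studies private high-dimensional testing, and Hung [16] studies private signal detection in regression. The dependence of our detection radius on $\epsilon$ is the kind of effect studied there, and we do not claim it as new.

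Our release step applies the exponential mechanism [19] to a score that is made Lipschitz by examining subsets of the data. This idea is due to Cummings and Durfee [17] and to Linder, Raskhodnikova, Smith and Steinke [18], and our envelope is a variant of the monotonization in [18]. Our main task is to prove that a deconvolution estimator with a high-dimensional pilot stays accurate on all large subsets at once.

**Table 1.** Error for estimating $f(0)$. An $\epsilon$-DP pilot has $\sigma\gtrsim r+\min\{1,r^2/\epsilon\}$.

| Regime | Plug-in bound | Minimax rate (this paper) |
|---|---|---|
| $\alpha<1/2$ | $h_0^\alpha+\sigma^\alpha$ | $h_0^\alpha+\{s\log(pN)/N\}^{\alpha/(2\alpha+1)}$ |
| $\alpha\ge1/2$, $s\le p^{1/2-\gamma}$ | $h_0^\alpha+\sigma^{\alpha\wedge2}$ | $h_0^\alpha+r^{\alpha\wedge2}$ |
| $\alpha\ge1/2$, $s=p$ | $h_0^\alpha+\sigma^{\alpha\wedge2}$ | $h_1^\alpha$ |

## 3 Problem and Algorithm

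### 3.1 Problem Formulation

We observe $N$ independent records $(x_i,y_i)$ with

$$y_i=x_i^\top\beta^*+e_i,$$

where $e_i$ has density $f$ and is independent of $x_i$. For $1\le s\le p$, let $\Theta_s=\{\beta\in\mathbb R^p:\|\beta\|_0\le s,\ \|\beta\|\le1\}$.

Put $\ell=\lceil\alpha\rceil-1$. The class $\mathcal F_\alpha$ consists of the densities with median zero that satisfy

$$f(0)\ge 1/L,\qquad \max_{0\le j\le\ell}\|f^{(j)}\|_\infty\le L,\qquad |f^{(\ell)}(z)-f^{(\ell)}(z')|\le L|z-z'|^{\alpha-\ell}.$$

No moment of the error is assumed. The minimax error is

$$\mathcal R=\inf\Big\{a:\text{ some $(\epsilon,\delta)$-DP estimator $\widehat f$ has }\inf_{\beta^*\in\Theta_s,\,f\in\mathcal F_\alpha}\mathbb P\big(|\widehat f-f(0)|\le a\big)\ge\tfrac34\Big\}.$$

The choice $\epsilon=\delta=1$ imposes no constraint and gives the non-private problem.

Besides (1), we need the detection radius

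$$q(\Gamma)=\sqrt{\frac sN\log\Big(1+\frac{\Gamma\sqrt p}s\Big)},\qquad \underline\Gamma=1+\frac1{\epsilon\sqrt N},\qquad \bar\Gamma=1+\frac{\log(eN\epsilon)}{\epsilon\sqrt N}. \tag{2}$$

We abbreviate $\underline q=q(\underline\Gamma)$ and $\bar q=q(\bar\Gamma)$.

### 3.2 Proposed Algorithms

**Smoothness $\alpha\ge1/2$.** We fit a non-private pilot, estimate its squared error, and deconvolve that much Gaussian noise from fresh residuals. Only the final number is privatized. For large constants $C_1,\dots,C_4$, chosen in this order, set

$$\lambda_1=C_1r/\sqrt s,\qquad \lambda_2=2\bar q\sqrt{N/s},\qquad h=C_3(h_1+\bar q),\qquad R=C_4(h_1^\alpha+\bar q^{\alpha\wedge2}).$$

Fix disjoint blocks $I_1,I_2,I_3\subseteq[N]$ of size $n=\lfloor N/3\rfloor$, and let $\psi=\tanh$. For $S\subseteq[N]$ and $j=1,2$, define

$$V_j(S)=\frac{\sum_{i\in S\cap I_j}\psi(y_i)x_i}{\sum_{i\in S\cap I_j}\psi'(y_i)},\qquad \tau_j(S)=\frac{\big(\sum_{i\in S\cap I_j}\psi(y_i)^2\big)^{1/2}}{\sum_{i\in S\cap I_j}\psi'(y_i)},\qquad \widehat\beta(S)=\mathrm{soft}(V_1(S),2\lambda_1). \tag{3}$$

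The pilot $\widehat\beta(S)$ is a thresholded correlation estimator of the type studied in [22].

Let $g$ be the even function with $g(0)=0$ and $g'(z)=\min\{4(z-\lambda_2)_+,2z\}$ for $z\ge0$. For $z\in\mathbb R^p$, put $G(z)=\sum_{k=1}^pg(z_k)-p\int g\varphi_1$. We estimate the squared error of the pilot by

$$\widehat v(S)=\tau_2(S)^2\,G\Big(\frac{V_2(S)-\widehat\beta(S)}{\tau_2(S)}\Big),\quad\text{clipped to }[0,C_2r^2]. \tag{4}$$

Fix a smooth even function $\kappa:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Let

$$K_v(z)=\frac1{2\pi}\int\kappa(h\omega)e^{v\omega^2/2}\cos(\omega z)\,d\omega.$$

The estimate based on $S$ is

$$T(S)=\frac1n\sum_{i\in S\cap I_3}K_{\widehat v(S)}\big(y_i-x_i^\top\widehat\beta(S)\big),\quad\text{clipped to }[0,L]. \tag{5}$$

If a denominator vanishes, we set $T(S)=0$.

> **Algorithm 1** (private deconvolution, $\alpha\ge1/2$).
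>
> 1. Compute $T(S)$ for every $S\subseteq[N]$.
> 2. For $z\in\mathbb R$, put $\phi_z(S)=\log(1+|T(S)-z|/R)$ and
> $$\phi_z^-(U)=\min_{S\subseteq U}\Big\{\phi_z(S)+\tfrac\epsilon8|U\setminus S|\Big\},\qquad \phi_z^+(U)=\max_{S\subseteq U}\Big\{\phi^-_z(S)-\tfrac\epsilon8|U\setminus S|\Big\}.$$
> 3. Draw $\widehat f$ from the density proportional to $z\mapsto\exp\{-2\phi_z^+([N])\}$.

**Smoothness $\alpha<1/2$.** Here the optimal bandwidth can be much smaller than the error of any pilot, so we examine all candidate coefficients. Set

$$h=\{s\log(pN)/N\}^{1/(2\alpha+1)}+(N\epsilon)^{-1/(\alpha+1)}.$$

For $(b,v)\in\Theta_{2s}\times[0,3]$, define

$$\widehat F(b,v)=\frac1N\sum_{i=1}^N\varphi_{h^2+v}(y_i-x_i^\top b),\qquad F_{\beta,f}(b,v)=\big(f*\varphi_{h^2+v+\|b-\beta\|^2}\big)(0).$$

> **Algorithm 2** (private minimum distance, $\alpha<1/2$).
>
> 1. Compute $T=\inf\{\tilde f(0)+3\|\widehat F-F_{\beta,\tilde f}\|_\infty:\beta\in\Theta_s,\ \tilde f\in\mathcal F_\alpha\}$.
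> 2. Output $T$ plus Laplace noise of scale $2/(Nh\epsilon)$.

**Remark 1.** These algorithms establish statistical limits, and neither is claimed to run in polynomial time. Without privacy and for $\alpha\ge1/2$, the statistic $T([N])$ is already minimax. It takes $O(Np)$ operations and $n$ kernel evaluations.

## 4 Main Theoretical Results

The accuracy statements use three assumptions.

**Assumption 1.** The covariates satisfy $x_i\sim N(0,I_p)$, and $\beta^*\in\Theta_s$.

**Assumption 2.** The density $f$ belongs to $\mathcal F_\alpha$, where $L$ is at least a sufficiently large constant $L_0(\alpha)$.

**Assumption 3.** For a fixed $\gamma\in(0,1/2)$, we have $s\log(ep/s)\le N^{1-\gamma}$. Moreover, $0\le\delta\le\epsilon\le1$, and $N\epsilon\ge C_0$ for a sufficiently large constant $C_0$.

The dimension may be much larger than $N$. Our upper bounds use the Gaussian design in an essential way. Our lower bounds apply to every class of designs that contains it.

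### 4.1 Privacy Guarantee

**Theorem 1.** *Algorithms 1 and 2 are $\epsilon$-DP on arbitrary datasets.*

### 4.2 Statistical Accuracy

**Theorem 2.** *Under Assumptions 1–3, the following hold with probability at least $3/4$.*

*(a) If $\alpha<1/2$, Algorithm 2 satisfies*
$$|\widehat f-f(0)|\lesssim\Big(\frac{s\log(pN)}N\Big)^{\frac\alpha{2\alpha+1}}+(N\epsilon)^{-\frac\alpha{\alpha+1}}.$$

*(b) If $\alpha\ge1/2$, Algorithm 1 satisfies*
$$|\widehat f-f(0)|\lesssim h_1^\alpha+\bar q^{\alpha\wedge2}\lesssim h_0^\alpha+r^{\alpha\wedge2}.$$

**Remark 2.** Take $\alpha=1$, $s=p\asymp\sqrt N$ and $\epsilon=N^{-1/2}$. No $\epsilon$-DP estimator of $\beta^*$ is uniformly consistent in this regime [14]. Algorithm 1 nevertheless has error $O(N^{-1/4})$, which is optimal even when $\beta^*$ is known.

### 4.3 Minimax Optimality

**Theorem 3.** *Suppose that Assumptions 1–3 hold.*

*(a) If $\alpha<1/2$, then $\mathcal R$ is at least a constant multiple of the bound in Theorem 2(a).*

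*(b) If $\alpha\ge1/2$, then $\mathcal R\gtrsim h_1^\alpha+\underline q^{\alpha\wedge2}$.*

The bounds thus match for all $\alpha<1/2$. For larger $\alpha$, they differ only in the replacement of $\underline q$ by $\bar q$.

**Corollary 1.** *Let $\alpha\ge1/2$. The two bounds are always within a factor $C\log(eN\epsilon)$ of each other. Moreover,*

$$\mathcal R\asymp N^{-\frac\alpha{2\alpha+1}}+(N\epsilon)^{-\frac\alpha{\alpha+1}}+\Big(\frac{s\log(ep/s)}{N\log(e+r/h_0)}\Big)^{\frac\alpha2}+\Big(\frac{s\log(1+\sqrt p/s)}N\Big)^{\frac{\alpha\wedge2}2}$$

*under any one of the following conditions:*

1. *$\epsilon\ge N^{-1/2}\log N$, which includes the non-private problem;*
2. *$s\le p^{1/2-\gamma}$;*
3. *$s=p$;*
4. *$\alpha\ge1$ and $p\le N/\log^2N$.*

Condition 4 contains the smoothness and dimension regime of [1], for every privacy budget allowed by Assumption 3.

**Corollary 2.** *Let $1/2\le\alpha\le2$. Along any sequence of problems, $\mathcal R\lesssim h_0^\alpha$ if and only if $s\log(ep/s)\lesssim Nh_0^2$.*

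Without privacy, this threshold is $N^{1/3}$ for $\alpha=1$ and $N^{3/5}$ for $\alpha=2$.

**Remark 3.** Smoothness beyond $\alpha=2$ reduces the cost of unknown coefficients only if the error of the pilot can itself be estimated. For $s\le p^{1/2-\gamma}$ it cannot, and the cost stays at $s\log(ep/s)/N$. For $s=p$ it can, and deconvolution replaces the plug-in bias $p/N$ by at most $(p/N)^{\alpha/2}$.

## 5 Conclusion

We determined how accurately the error density at zero can be estimated in sparse regression. Unknown coefficients limit the resolution at which the errors can be seen, and this limit is set by their non-private estimation error.

Three questions remain open. The first is to close the logarithmic gap outside the four cases of Corollary 1. The second is to attain the private rates, and the rate for $\alpha<1/2$, in polynomial time. The third is to find the sharp rate when the law of the covariates is unknown.

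## Supplementary Material

We use the following standard tools, which can be found in [24]: the inequalities of Hoeffding, Bernstein and Pinsker, Gaussian concentration, and the Gaussian Poincaré inequality. For $S\subseteq[N]$, the letter $t$ always denotes $N-|S|$.

### A. Proof of Theorem 1 and Accuracy of the Release Step

Write $b=\epsilon/8$, and fix $i\in U$. By definition, $\phi_z^+(U)\ge\phi_z^+(U\setminus i)-b$.

For the reverse inequality, let $S$ attain the maximum that defines $\phi_z^+(U)$. If $i\notin S$, then $\phi_z^+(U)\le\phi_z^+(U\setminus i)-b$. If $i\in S$, then $\phi_z^-(S)\le\phi_z^-(S\setminus i)+b$, and hence $\phi_z^+(U)\le\phi_z^+(U\setminus i)+b$.

The quantity $\phi_z^+([N]\setminus i)$ does not depend on record $i$. Replacing that record therefore changes $\phi_z^+([N])$ by at most $2b$. The density in Step 3 is well defined, because $\phi^+_z([N])-\log(1+|z|/R)$ is bounded. It changes by a factor of at most $e^{8b}=e^\epsilon$.

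In Algorithm 2, one record changes $\widehat F$ by at most $1/(\sqrt{2\pi}Nh)$ in supremum norm. Hence $T$ has sensitivity at most $2/(Nh)$, and the Laplace mechanism is $\epsilon$-DP. ∎

**Lemma 1.** *If $|T(S)-\theta|\le Re^{\epsilon t/8}$ for every $S$, then Algorithm 1 satisfies $\mathbb P(|\widehat f-\theta|>aR)\le16/(1+a)$ for all $a>0$.*

*Proof.* Put $\phi_z^*=\log(1+|\theta-z|/R)$. Subadditivity of $\log(1+\cdot)$ gives $|\phi_z(S)-\phi_z^*|\le\log2+bt$. Therefore

$$\phi_z^*-\log2\le\phi_z^-([N])\le\phi_z^+([N])\le\max_S\{\phi_z(S)-bt\}\le\phi_z^*+\log2.$$

The unnormalized density is thus within a factor $4$ of $(1+|z-\theta|/R)^{-2}$. Integrating proves the claim. ∎

### B. Proof of Theorem 2(a)

We first show that $F_{\beta,f}$ determines $f(0)$ stably, even when it does not determine $\beta$ stably. Take two pairs $(\beta,f)$ and $(\tilde\beta,\tilde f)$, and set

$$D=\|F_{\beta,f}-F_{\tilde\beta,\tilde f}\|_\infty,\qquad d=\|\beta-\tilde\beta\|\le2.$$

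Write $\Phi(v)=(f*\varphi_{h^2+v})(0)$, and define $\tilde\Phi$ in the same way. Evaluate the two functions $F$ at $(\beta,0)$, at $(\frac{\beta+\tilde\beta}2,\frac34d^2)$ and at $(\tilde\beta,0)$. This gives

$$|\Phi(0)-\tilde\Phi(d^2)|\le D,\qquad|\Phi(d^2)-\tilde\Phi(d^2)|\le D,\qquad|\Phi(d^2)-\tilde\Phi(0)|\le D.$$

Since $|\Phi(0)-f(0)|\le Lh^\alpha$, and likewise for $\tilde f$, we obtain $|f(0)-\tilde f(0)|\le3D+2Lh^\alpha$.

Let $W=\|\widehat F-F_{\beta^*,f}\|_\infty$. The last inequality and the definition of $T$ imply $|T-f(0)|\le3W+2Lh^\alpha$.

It remains to bound $W$. We have $\mathbb E\widehat F=F_{\beta^*,f}$. Each summand of $\widehat F$ is at most $1/h$, has variance at most $L/h$, and is $C(1+\|x_i\|)h^{-3}$-Lipschitz in $(b,v)$. Also $h\ge1/N$. The index set has a $(pN)^{-6}$-net of log-cardinality $O(s\log(pN))$. Apply Bernstein's inequality on the net and Markov's inequality to $\sum_i\|x_i\|$. With probability at least $0.9$,

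$$W\lesssim\sqrt{\frac{s\log(pN)}{Nh}}+\frac{s\log(pN)}{Nh}\lesssim h^\alpha.$$

The Laplace scale is at most $2h^\alpha$, which completes the proof. ∎

### C. Proof of Theorem 2(b)

We verify the hypothesis of Lemma 1, with $\theta=f(0)$, on an event of probability at least $0.9$. Since $R\ge1/(N\epsilon)$ and $|T(S)-f(0)|\le L$, it suffices to treat

$$t\le8\epsilon^{-1}\log(LN\epsilon).$$

All sets $S$ below obey this restriction. By the choice of $C_0$, the ratio $t/N$ is smaller than any prescribed constant. A statistic written without an argument is evaluated at $S=[N]$.

Put $\eta_t=(t/N)\log(eN/t)$, with $\eta_0=0$, and put $\eta_*=\log(eN\epsilon)/(N\epsilon)$. The definitions and the condition $\alpha\ge1/2$ give

$$\eta_t\le(1+\epsilon t)\eta_*,\qquad \eta_*\lesssim h_0^{\alpha+1}\log(e/h_0),\qquad rh_0\lesssim h_1^2, \tag{6}$$

$$r(N^{-1/2}+\eta_*)\lesssim rh_0^{\alpha+1/2}\lesssim h_1^{\alpha\vee2},\qquad \eta_t^{3/2}\lesssim(1+\epsilon t)(N\epsilon)^{-4/3}\le(1+\epsilon t)h_0^{\alpha\vee2}. \tag{7}$$

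Since $\bar\Gamma\sqrt p\le\max(p,\bar\Gamma^2)$, we also have

$$\bar q\le r+N^{-1/2}+\eta_*\le r+Ch_0^{\alpha+1/2}. \tag{8}$$

This proves the second inequality of Theorem 2(b). It also allows us to assume $h\le1$.

We will repeatedly use the following union bound.

**(U)** Suppose that $\|X_S\|_{L^\nu}\le B_S$ with $\nu=3N\eta_t$, for every $S$ with $t\ge1$. Then, with probability at least $0.999$, we have $|X_S|\le30B_S$ for all these $S$.

Indeed, $\binom Nt\le e^{N\eta_t}$ and $N\eta_t\ge t$, so Markov's inequality bounds the failure probability by $\sum_{t\ge1}(e/30^3)^t$.

We also use the elementary bound $\mathbb E\,\mathrm{soft}(Z,\lambda)^2\le a^2e^{-\lambda^2/(2a^2)}$ for a centered Gaussian $Z$ of variance at most $a^2$.

**A Gaussian representation.** Let $u=\beta^*/\|\beta^*\|$, or any coordinate vector if $\beta^*=0$. Write $x_i=\xi_iu+x_i^\perp$. The vectors $x_i^\perp$ are independent of $\mathcal Y=\{(\xi_i,y_i):i\in I_1\cup I_2\}$. For $j=1,2$,

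$$V_j(S)=\beta^*+\zeta_j(S)u+\tau_j(S)Z_j(S),\qquad \zeta_j(S)=\frac{\sum_{S\cap I_j}\{\psi(y_i)\xi_i-\|\beta^*\|\psi'(y_i)\}}{\sum_{S\cap I_j}\psi'(y_i)},$$

where $Z_j(S)\sim N(0,I-uu^\top)$ given $\mathcal Y$.

The summands in the numerator are sub-Gaussian, and they are centered by Gaussian integration by parts. We have $\mathbb E\psi(y_i)^2\ge c$ because $f\le L$. We have $\mathbb E\psi'(y_i)\ge c$ because $\mathbb P(|e_i|\le1)\ge c$ and $\|\beta^*\|\le1$.

Hoeffding's inequality and (U) therefore give a $\mathcal Y$-measurable event of probability at least $0.99$ on which the sums of $\psi'$ and of $\psi^2$ over $S\cap I_j$ are of order $N$, and

$$|\zeta_j|\lesssim N^{-1/2},\qquad|\zeta_j(S)-\zeta_j|\lesssim\eta_t,\qquad\tau_j(S)\asymp N^{-1/2},\qquad|\tau_j(S)/\tau_j-1|\lesssim t/N. \tag{9}$$

The squared correlation of $Z_j(S)$ with $Z_j$ is $\sum_{S\cap I_j}\psi^2/\sum_{I_j}\psi^2$. Thus, for each $S$,

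$$Z_j(S)=Z_j\cos a_S+Z'\sin a_S,\qquad 0\le a_S\lesssim\sqrt{t/N}, \tag{10}$$

where $Z'$ is a conditionally independent copy of $Z_j$. In Lemmas 2 and 3 we condition on a value of $\mathcal Y$ in this event.

**Lemma 2 (pilot).** *Let $\Delta_t=r\sqrt{\eta_t}+\eta_t$. With probability at least $0.98$, the vectors $\widehat\beta$ and $u$ are supported on a set $J$ with $|J|\lesssim s$, and*

$$\|\widehat\beta-\beta^*\|\lesssim r,\qquad\|\widehat\beta(S)-\widehat\beta\|\lesssim\Delta_t\quad\text{for all }S.$$

*Proof.* Let $J=\mathrm{supp}(u)\cup\{k:|V_{1,k}|>\lambda_1\}$. If $C_1$ is large, then

$$\mathbb E|J|\le s+2pe^{-\lambda_1^2/(2\tau_1^2)}\le3s,$$

$$\mathbb E\|\widehat\beta-\beta^*\|^2\lesssim s\lambda_1^2+\zeta_1^2+s\tau_1^2+p\tau_1^2e^{-2\lambda_1^2/\tau_1^2}\lesssim r^2.$$

Markov's inequality gives the first two claims.

Next put $Y_S=\tau_1(S)Z_1(S)-\tau_1Z_1$ and $\lambda'=\lambda_1\sqrt{t/N}$. Soft thresholding is $1$-Lipschitz, and $|V_{1,k}|\le\lambda_1$ outside $J$. A coordinatewise comparison gives

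$$\|\widehat\beta(S)-\widehat\beta\|\le|\zeta_1(S)-\zeta_1|+\lambda'\sqrt{|J|}+\|\mathrm{soft}(Y_S,\lambda')\|.$$

By (9) and (10), $Y_S$ is a centered Gaussian vector with covariance at most $(Ct/N^2)I$. For large $C_1$, the last term therefore has second moment $O(st/N^2)$. By Gaussian concentration, its $L^\nu$ norm is $O(\sqrt t(\sqrt s+\sqrt\nu)/N)$. This is $O(\Delta_t)$ at $\nu=3N\eta_t$, and (U) finishes the proof. ∎

Write $\sigma(S)=\|\widehat\beta(S)-\beta^*\|$. Choose $C_2$ so that $\sigma(S)^2\le C_2(r^2+\eta_t^2)$ on the event of Lemma 2.

**Lemma 3 (width of the blur).** *Condition also on the first block, in the event of Lemma 2. With probability at least $0.98$, for all $S$,*

$$|\widehat v(S)-\sigma(S)^2|\lesssim(1+\epsilon t)(\bar q^2+h_1^{\alpha\vee2}).$$

*Proof.* We drop the subscript $2$ from $\tau,\zeta,Z$. Before clipping,

$$\widehat v(S)=\tau(S)^2G\big(\vartheta(S)+Z(S)\big),\qquad \vartheta(S)=\frac{\beta^*-\widehat\beta(S)+\zeta(S)u}{\tau(S)}.$$

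The vectors $\vartheta(S)$ are fixed by the conditioning. The vector $\vartheta=\vartheta([N])$ is supported on $J$, and

$$\|\vartheta\|\lesssim\sqrt Nr,\qquad\|\vartheta(S)-\vartheta\|\lesssim\sqrt N\Delta_t.$$

*Bias.* The function $z^2-g(z)$ is even, takes values in $[0,2\lambda_2^2]$, and has second derivative bounded by $2$. Also $0\le g''\le4$, so adding the missing Gaussian component along $u$ changes $\mathbb EG$ by at most $2$. For every $a\in\mathbb R^p$, it follows that

$$\big|\mathbb EG(a+Z)-\|a\|^2\big|\le2+\sum_k\min\{2\lambda_2^2,a_k^2\}.$$

Take $a=\vartheta(S)$, and split the sum over $J$ and its complement. After multiplication by $\tau(S)^2$, the right side is $O(N^{-1}+\bar q^2+\Delta_t^2)$. In addition, (9) gives

$$\big|\tau(S)^2\|\vartheta(S)\|^2-\sigma(S)^2\big|\lesssim(r+\eta_t)(N^{-1/2}+\eta_t).$$

*Fluctuations.* Put $H(a,z)=G(a+z)-\mathbb EG(a+Z)$ and $p_0=pe^{-\lambda_2^2/2}$. We have

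$$\|\nabla G(\vartheta+Z)\|\le4\|\vartheta\|+4\|\mathrm{soft}(Z,\lambda_2)\|.$$

The $L^\nu$ norm of the right side is $O(\sqrt Nr+\sqrt{p_0}+\sqrt\nu)$. Consequently,

$$\begin{aligned}
\|H(\vartheta,Z)\|_{L^2}&\lesssim\sqrt Nr+\sqrt{p_0},\\
\|H(\vartheta,Z(S))-H(\vartheta,Z)\|_{L^\nu}&\lesssim a_S\sqrt\nu\,(\sqrt Nr+\sqrt{p_0}+\sqrt\nu),\\
\|H(\vartheta(S),Z(S))-H(\vartheta,Z(S))\|_{L^\nu}&\lesssim\sqrt{\nu N}\,\Delta_t.
\end{aligned}$$

The first line is the Poincaré inequality. For the second, integrate the derivative of $G$ along the arc $\vartheta+Z\cos a+Z'\sin a$, $0\le a\le a_S$. At each point the velocity is a Gaussian vector independent of the position. The third line is Gaussian concentration, because the difference is a centered function of $Z(S)$ with Lipschitz constant $4\|\vartheta(S)-\vartheta\|$.

Apply Markov's inequality to the first line and (U) to the other two. Clipping adds at most $C_2\eta_t^2$ to the error. Collecting terms, we obtain

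$$|\widehat v(S)-\sigma(S)^2|\lesssim\bar q^2+\big(r+\sqrt{p_0/N}\big)(N^{-1/2}+\eta_t)+\eta_t^{3/2}.$$

Finally, the inequality $z/(1+z)\le\log(1+z)$ gives

$$\sqrt{p_0/N}\,(N^{-1/2}+\eta_*)=\frac1N\cdot\frac{\bar\Gamma\sqrt p}{1+\bar\Gamma\sqrt p/s}\le\bar q^2.$$

The claim now follows from (6) and (7). ∎

**Lemma 4 (deconvolution bias).** *Let $f\in\mathcal F_\alpha$, $h\le1$ and $D=v-\sigma^2$. Then*

$$\Big|\int K_v\cdot(f*\varphi_{\sigma^2})-f(0)\Big|\lesssim e^{|D|/h^2}\big(h^\alpha+|D|\,\mathbf 1\{\alpha>2\}\big).$$

*Proof.* The integral equals $\int f(hz)k(z)\,dz$, where $k$ has Fourier transform $\kappa(\omega)e^{D\omega^2/(2h^2)}$. This transform is supported on $[-1,1]$, and its derivatives of order at most $\lceil\alpha\rceil+2$ are $O(e^{|D|/h^2})$. Hence

$$\int|z|^\alpha|k(z)|\,dz\lesssim e^{|D|/h^2}.$$

The function $k$ is even and has integral one. Since $\kappa=1$ near zero, we also have $h^{2j}\int z^{2j}k=(2j-1)!!\,(-D)^j$.

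Now expand $f$ to order $\ell$ at zero. The remainder contributes $O(h^\alpha e^{|D|/h^2})$. The nonconstant terms contribute $O(\sum_{1\le j<\alpha/2}|D|^j)$, and $|D|^j\lesssim|D|e^{|D|/h^2}$. ∎

**Completion of the proof.** Condition on the first two blocks. For fixed $b$, the residuals $y_i-x_i^\top b$ of the third block are independent with density $f*\varphi_{\|b-\beta^*\|^2}$.

Write

$$K_v=\sum_{l\ge0}\frac1{l!}\Big(\frac v{2h^2}\Big)^lk_l,$$

where $k_l$ has Fourier transform $\kappa(h\omega)(h\omega)^{2l}$. For $0\le v\le C_2r^2$, the coefficients are dominated by a sequence with sum $A=e^{C_2r^2/(2h^2)}$. Uniformly in $l$,

$$\|k_l\|_\infty\le h^{-1},\qquad\|k_l\|_2^2\le h^{-1},\qquad\|k_l'\|_\infty\le h^{-2},\qquad\|k_l'\|_2^2\le h^{-3}.$$

Integrating first over the error shows that, for every integer $j\ge2$,

$$\mathbb E|k_l(y-x^\top b)-k_l(y-x^\top b')|^j\le L\|k_l'\|_j^j\,\mathbb E|x^\top(b-b')|^j\le\frac{j!}2Lh^{-3}h^{-2(j-2)}\|b-b'\|^j.$$

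Let $\mathbb G(b,v)$ be the centered average of $K_v(y_i-x_i^\top b)$ over all of $I_3$. A variance bound, Bernstein's inequality and the triangle inequality over $l$ give

$$\big\|\sup_v|\mathbb G(\widehat\beta,v)|\big\|_{L^2}\lesssim\frac A{\sqrt{Nh}},$$

$$\big\|\sup_v|\mathbb G(b,v)-\mathbb G(\widehat\beta,v)|\big\|_{L^\nu}\lesssim A\|b-\widehat\beta\|\Big(\sqrt{\frac\nu{Nh^3}}+\frac\nu{Nh^2}\Big).$$

Omitting at most $t$ records of $I_3$ changes the average by at most $At/(nh)$. Apply (U) with $b=\widehat\beta(S)$. With probability at least $0.98$, the stochastic error of every $T(S)$ is at most a constant times

$$A\Big[\frac1{\sqrt{Nh}}+\frac t{Nh}+\Big\{\frac rh\cdot\frac{\eta_t}{\sqrt h}+\Big(\frac{\eta_t}h\Big)^{3/2}\Big\}\Big(1+\sqrt{\frac{\eta_t}h}\Big)\Big]\lesssim A\Big(1+\frac rh\Big)(1+\epsilon t)^2h_0^\alpha,$$

where we used (6) and $h\ge h_0$.

By the definition of $h$, we have $r^2/h^2\le C_3^{-2}\log(e+r/h_0)$. For large $C_3$, therefore,

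$$A(1+r/h)\lesssim(e+r/h_0)^{1/4}\lesssim(h_1/h_0)^{1/2}\le(h_1/h_0)^\alpha.$$

For large $C_3$, Lemma 3 also gives $|\widehat v(S)-\sigma(S)^2|/h^2\le(1+\epsilon t)/16$. Adding the bias from Lemma 4, we conclude that, simultaneously for all $S$,

$$|T(S)-f(0)|\lesssim(1+\epsilon t)^2e^{\epsilon t/16}\big(h_1^\alpha+\bar q^{\alpha\wedge2}\big).$$

For large $C_4$ this gives $|T(S)-f(0)|\le Re^{\epsilon t/8}$. The excluded events have total probability below $0.1$, and Lemma 1 with $a=160$ finishes the proof. ∎

### D. Proof of Theorem 3

**Testing.** For two laws $Q,P$ of the dataset, let $\mathrm{adv}(Q,P)$ be the largest total variation distance between the corresponding output laws of an $(\epsilon,\delta)$-DP mechanism. Suppose that $Q$ and $P$ are mixtures over $\beta^*$ with error densities $f$ and $\tilde f$. If $\mathrm{adv}(Q,P)<1/2$, then $\mathcal R\ge|f(0)-\tilde f(0)|/2$.

Let $W_H(Q,P)$ be the least expected Hamming distance over all couplings. The outputs on adjacent datasets are within total variation $\epsilon+\delta\le2\epsilon$. As in the coupling method of [20], this and Pinsker's inequality give

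$$\mathrm{adv}(Q,P)\le\min\Big\{\sqrt{\mathrm{KL}(Q\|P)/2},\ 2\epsilon W_H(Q,P)\Big\}. \tag{11}$$

If $P$ is a product law, Marton's inequality [21, 24] states that $W_H(Q,P)\le\sqrt{N\,\mathrm{KL}(Q\|P)/2}$.

**Perturbations.** Fix an even, positive, smooth density $f_0$ with bounded derivatives and $|f_0'|\le f_0$, which equals its maximum $c_0$ on all of $[-1,1]$. Let $\chi(z)=\exp\{-4z^2/(1-4z^2)\}\mathbf 1\{|z|<1/2\}$. For $h\le1$ and an integer $m\ge1$, put

$$w(z)=w_{h,m}(z)=h^\alpha\binom{2m}m^{-1}\sum_{|j|\le m}(-1)^j\binom{2m}{m+j}\chi(z/h-j).$$

This function is even, has integral zero, and satisfies $w(0)=\|w\|_\infty=h^\alpha$. It vanishes outside $[-a,a]$, where $a=(m+\frac12)h$.

The summands have disjoint supports, so the Hölder norm of $w$ is bounded uniformly in $h$ and $m$. Thus $f_0+w\in\mathcal F_\alpha$ whenever $h^\alpha\le c_0/2$ and $a\le1/4$. These two conditions hold in every application below.

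Since $4^m/\binom{2m}m\le2\sqrt m$, we have

$$\|w\|_1\le2\sqrt m\,h^{\alpha+1},\qquad\|w\|_2^2\le2\sqrt m\,h^{2\alpha+1},\qquad|\widehat w(\omega)|\le2\sqrt m\,h^{\alpha+1}\sin^{2m}(h\omega/2), \tag{12}$$

where $\widehat w$ is the Fourier transform. Using $|\sin z|\le|z|$ and $(4m-1)!!\le(2m)^{2m}$, we obtain

$$\mathcal C_w(d):=\frac1{2\pi}\int|\widehat w(\omega)|^2e^{-d^2\omega^2/2}\,d\omega\le\frac{2mh^{2\alpha+2}}d\Big(\frac{mh^2}{2d^2}\Big)^{2m}. \tag{13}$$

#### D.1 The oracle term

Take $\beta^*=0$, and compare $f_0$ with $f_0+w_{h,1}$. By (12), we have $\mathrm{KL}\lesssim Nh^{2\alpha+1}$ and $W_H\lesssim Nh^{\alpha+1}$. With $h=ch_0$, inequality (11) gives $\mathcal R\gtrsim h_0^\alpha$ for every $\alpha>0$.

#### D.2 Hiding a perturbation behind the coefficients

The next lemma is the main step. Both hypotheses are mixtures over $\beta^*$. The flat top of $f_0$ separates the records that are informative about $\beta^*$ under the null from those that can see $w$. The collision argument resembles the proof of the leftover hash lemma [23].

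**Lemma 5.** *Let $\mathcal P\subseteq\Theta_s$ consist of $M$ vectors of norm at most $\rho\le N^{-\gamma/4}$, with pairwise distances at least $d$. Suppose that*

$$C_*N(\rho^2+\|w\|_2^2)\le\log M \tag{14}$$

*for a sufficiently large constant $C_*$. Let $Q$ and $P$ be the laws of the data when $\beta^*$ is uniform on $\mathcal P$ and the error densities are $f_0+w$ and $f_0$, respectively. With $\Xi=\mathcal C_w(d)+\|w\|_2^2M^{-1/4}$,*

$$\mathrm{adv}(Q,P)\le0.1+C\min\Big\{\sqrt{N\Xi},\ N\epsilon\big[(a+\rho)\|w\|_1\Xi\big]^{1/3}\Big\}.$$

*Proof.* Replace $x^\top\beta$ by $u_\beta(x)=x^\top\beta\,\mathbf 1\{|x^\top\beta|\le1/4\}$ under both hypotheses. Each law changes by at most $2Ne^{-1/(32\rho^2)}\le N^{-10}$ in total variation. We work with the modified laws.

*Step 1: inner and outer records.* Call a record inner if $|y|\le1/2$, and outer otherwise. On the inner interval we have $f_0(y-u_\beta(x))=c_0$. The function $w(\cdot-u_\beta(x))$ is supported in that interval and has integral zero.

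Let $\mathcal O$ consist of the outer records and their indices. The pair $(\beta^*,\mathcal O)$ has the same law under both hypotheses. Given this pair, the inner records are independent. Under $P$ their law is $\mu=N(0,I_p)\otimes\mathrm{Unif}[-\frac12,\frac12]$, which does not involve $\beta^*$. Under $Q$ their density with respect to $\mu$ is $1+w(y-u_{\beta^*}(x))/c_0$.

Let $\pi_i$ be the posterior of $\beta^*$ under $Q$, given $\mathcal O$ and the inner records with index below $i$. If record $i$ is inner, its conditional density is $1+\bar w_i/c_0$, where

$$\bar w_i(x,y)=\sum_{\beta\in\mathcal P}\pi_i(\beta)\,w(y-u_\beta(x)).$$

Use the chain rule for the divergence. For the coupling, share $\mathcal O$ and couple the inner records maximally, one at a time. This gives

$$\mathrm{KL}(Q\|P)\lesssim\sum_i\mathbb E_Q\int\bar w_i^2\,d\mu,\qquad W_H(Q,P)\lesssim\sum_i\mathbb E_Q\int|\bar w_i|\,d\mu. \tag{15}$$

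*Step 2: the posterior stays spread out.* Let $P_*$ be the law of the data with $\beta^*=0$ and error density $f_0$. Since $|f_0'|\le f_0$ and $|u_\beta|\le1/4$, the one-record $\chi^2$ divergence of the model $(\beta,f_0+w)$ from $P_*$ is $O(\rho^2+\|w\|_2^2)$. By (14), the likelihood ratio of all $N$ records has second moment at most $M^{1/2}$.

By the Cauchy–Schwarz and Jensen inequalities, every randomized decoder $\tilde\beta$ therefore satisfies

$$Q(\tilde\beta=\beta^*)\le\frac1M\sum_{\beta\in\mathcal P}M^{1/4}P_*(\tilde\beta=\beta)^{1/2}\le M^{-1/4}.$$

Drawing $\tilde\beta$ from $\pi_i$ shows that $\mathbb E_Q\sum_\beta\pi_i(\beta)^2\le M^{-1/4}$.

*Step 3: distinct coefficients give almost orthogonal perturbations.* For $\beta\ne\beta'$, Plancherel's identity gives

$$\mathbb E_x\int w(y-x^\top\beta)\,w(y-x^\top\beta')\,dy=\mathcal C_w(\|\beta-\beta'\|)\le\mathcal C_w(d).$$

Truncating the two inner products changes the left side by at most $N^{-10}$. Expanding the square and using Step 2, we find

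$$\mathbb E_Q\int\bar w_i^2\,d\mu\le\Xi+N^{-10}.$$

We also have $\int|y||\bar w_i|\,d\mu\le(a+\rho)\|w\|_1$. Splitting the integral at $|y|=B$ yields

$$\mathbb E_Q\int|\bar w_i|\,d\mu\le\sqrt{2B(\Xi+N^{-10})}+(a+\rho)\|w\|_1/B.$$

Optimize over $B$, and apply (15) and (11). The terms containing $N^{-10}$ contribute less than $0.1$ in total. ∎

We apply the lemma with two standard packings of the $s$-sparse vectors of norm at most $\rho$.

- The volume bound on a fixed support gives separation $d$ with $\log M\ge s\log(\rho/d)$.
- The sparse Varshamov–Gilbert bound gives separation $c\rho$ with $\log M\ge cs\log(ep/s)$. When $s>p/8$, this already follows from the first packing.

#### D.3 The term $h_1^\alpha$ for $\alpha\ge1/2$

Put $z=r/h_0$. By D.1, we may assume that $z$ exceeds a large constant. Take the second packing with $\rho=c_1r$ and $d=c\rho$, and set

$$m=\lceil(3\alpha+6)\log z\rceil,\qquad h=d/\sqrt m.$$

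Here $m\lesssim\log N$, so $a\le2\sqrt m\,d\le1/4$. By (12), we have $\|w\|_2^2\le2d^{2\alpha+1}\le2d^2$. Thus (14) holds when $c_1$ is small.

Since $h_0\ge N^{-1/2}$, we have $\log M\ge cNr^2\ge cz^2$. Now (12) and (13) give

$$\Xi\le2d^{2\alpha+1}(4^{-m}+M^{-1/4})\lesssim r^{2\alpha+1}z^{-3\alpha-6},\qquad(a+\rho)\|w\|_1\lesssim\sqrt m\,r^{\alpha+2}.$$

By the definition of $h_0$, either $Nr^{2\alpha+1}=z^{2\alpha+1}$ or $N\epsilon r^{\alpha+1}=z^{\alpha+1}$. In both cases the minimum in Lemma 5 is $O(m^{1/6}/z)$. Hence $\mathrm{adv}(Q,P)<1/2$, and

$$\mathcal R\gtrsim h^\alpha\asymp\big(r/\sqrt{\log z}\big)^\alpha.$$

#### D.4 The case $\alpha<1/2$

Put $k=s\log(pN)$, so that $\log N\le k\le N^{1-\gamma/2}$. Let

$$\rho=c_1(k/N)^{1/2},\qquad h=c_1(k/N)^{1/(2\alpha+1)}.$$

Because $\alpha<1/2$, we have $\rho/h\ge N^{2\gamma'}$ for a constant $\gamma'>0$. Set $d=\rho N^{-\gamma'}$, and use the larger of the two packings. Since $s\le N^{1-\gamma}$, it has $\log M\ge ck$.

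Take $m=\lceil1/\gamma'\rceil$. Then $N\|w\|_2^2\lesssim c_1^{2\alpha+1}k$, so (14) holds when $c_1$ is small. Since $h/d\le N^{-\gamma'}$, the bounds (12) and (13) give

$$N\Xi\lesssim N^{-3}+ke^{-ck/4},$$

which is small. Lemma 5 yields $\mathcal R\gtrsim(k/N)^{\alpha/(2\alpha+1)}$. Together with D.1, this proves part (a).

#### D.5 The term $\underline q^{\alpha\wedge2}$ for $\alpha\ge1/2$

We follow the second moment method of [10]. Put

$$s'=\min\{s,\lfloor\underline\Gamma\sqrt p\rfloor\},\qquad d^2=\frac{c_1s'}N\log\Big(1+\frac{p\underline\Gamma^2}{s'^2}\Big)\asymp c_1\underline q^2.$$

By (8), $d$ is small. Let $f_1=f_0+w_{h,1}$, where $h=d$ if $\alpha\le2$, and $h$ is a small fixed constant if $\alpha>2$. The density $\bar f=f_1*\varphi_{d^2}$ also belongs to $\mathcal F_\alpha$, and $\bar f\ge f_0/4$.

Both $f_0$ and $w$ are maximal at zero, and $w(0)-w(z)\gtrsim h^{\alpha-2}z^2$ for $|z|\le h/2$. Hence

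$$f_1(0)-\bar f(0)\gtrsim h^{\alpha-2}d^2\gtrsim d^{\alpha\wedge2}.$$

Under $P$, take $\beta^*=0$ and error density $\bar f$. Under $Q$, take error density $f_1$, and let $\beta^*$ equal $d/\sqrt{s'}$ on a uniformly random set of $s'$ coordinates and zero elsewhere.

For standard normal variables $Z,Z'$ with correlation $\varrho\in[0,1]$, define

$$\Lambda(\varrho)=\int\frac{\mathrm{Cov}\{f_1(y-dZ),f_1(y-dZ')\}}{\bar f(y)}\,dy.$$

The Hermite expansion shows that $\Lambda(\varrho)\le\varrho\Lambda(1)$. From $|f_0'|\le f_0$, (12) and $\alpha\ge1/2$, we get

$$\Lambda(1)\lesssim d^2+\min\{\|w\|_2^2,\ d^2\|w'\|_2^2\}\lesssim d^2.$$

Let $X$ be the overlap of two independent supports. Its moment generating function is at most that of a $\mathrm{Binomial}(s',s'/p)$ variable. Therefore

$$\mathrm{KL}(Q\|P)\le\log\mathbb E\{1+\Lambda(X/s')\}^N\le\frac{s'^2}p\big(e^{CNd^2/s'}-1\big)\le Cc_1\underline\Gamma^2.$$

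The last step uses $(1+x)^b\le1+bx$ for $b=Cc_1\le1$.

Since $P$ is a product law, (11) and Marton's inequality give

$$\mathrm{adv}(Q,P)\lesssim\sqrt{c_1}\,\underline\Gamma\min\{1,\epsilon\sqrt N\}\le2\sqrt{c_1}.$$

For small $c_1$, we conclude that $\mathcal R\gtrsim\underline q^{\alpha\wedge2}$. Together with D.1 and D.3, this proves part (b). ∎

### E. Proofs of the Corollaries

We have $\bar\Gamma\le\underline\Gamma\log(eN\epsilon)$, so concavity of the logarithm gives $\bar q^2\le\underline q^2\log(eN\epsilon)$. This proves the first claim of Corollary 1.

Since $q(1)\le\underline q$, the second claim follows once we show that $\bar q^{\alpha\wedge2}\lesssim q(1)^{\alpha\wedge2}+h_1^\alpha$. We check the four cases in turn.

1. Here $\bar\Gamma\le3$, so $\bar q\lesssim q(1)$.
2. Here $q(1)\gtrsim r$, and (8) applies.
3. Here $\bar q^2\le r(N^{-1/2}+\eta_*)\lesssim h_1^{\alpha\vee2}$ by (7).
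4. Here $\bar q^2\le q(1)^2+\eta_*\sqrt{p/N}\le q(1)^2+2/(N\epsilon)$, and $(\alpha\wedge2)/2\ge\alpha/(\alpha+1)$.

For Corollary 2, Theorems 2 and 3 give $h_1^\alpha\lesssim\mathcal R\lesssim h_0^\alpha+r^\alpha$. Finally, $h_1\lesssim h_0$ holds if and only if $r\lesssim h_0$. ∎
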